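# Minimax Regret for Bayesian Optimization of Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization of function networks maximizes an objective computed by a known directed acyclic graph of unknown functions, while observing the intermediate outputs. For Matérn nodes, known upper bounds on regret depend on the node with the most inputs and do not in general match the known lower bounds. We determine the minimax exponent. With exact or noisily measured outputs, on every graph, the relevant dimension of a node is the minimum vertex cut between the actions and its inputs. When Gaussian noise instead propagates through a cascade or tree, only the actions entering a node directly count toward its dimension, and each noisy input adds half an order of smoothness. One optimistic algorithm attains all three rates, up to logarithmic factors, and we prove matching lower bounds. We also show that hiding the intermediate outputs restores the curse of dimensionality, even when the graph is known.

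## 1 Introduction

Many expensive objectives are produced in stages. A manufacturing line or a chain of simulators passes the result of one step to the next, and each step may have its own controls. Bayesian optimization (BO) of function networks models each step separately and learns from the intermediate results (Astudillo and Frazier, 2021). We ask how small the regret of such a method can be.

For a single Matérn function, the answer depends on its smoothness and input dimension. In a network, it is unclear which dimension matters. A node may have many inputs that the learner cannot set independently. Noise raises a further difficulty, because it either hides the inputs of a node or moves them. Existing upper bounds charge every node for its full input dimension. This leaves a polynomial gap even for noise-free layered networks (Li and Scarlett, 2024).

We close this gap in three parts.

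**Method.** Network Optimism Until Refutation (NOUR) selects the most optimistic network consistent with the data. It repeats that network's best action until one of its predictions fails by a wide margin.

**Theory.** Let node $v$ have smoothness $\nu_v$, with $p_v$ inputs that are actions and $b_v$ inputs that are other nodes. Let $c_v$ be the minimum vertex cut between the actions and its inputs. Set

$$
\kappa=\max_v\frac{c_v}{\max\{\nu_v,1\}},\qquad
\kappa_{\rm P}=\max_v\frac{p_v}{\max\{\nu_v+b_v/2,\,1\}}. \tag{1}
$$

Over $T$ rounds, NOUR has regret

- $O(T^{1-1/\kappa})$ with exact feedback, when $\kappa>1$;
- $\tilde O(T^{(\kappa+1)/(\kappa+2)})$ with measurement noise;
- $\tilde O(T^{(\kappa_{\rm P}+1)/(\kappa_{\rm P}+2)})$ with propagating Gaussian noise on cascades and trees.

**Optimality.** We prove a matching lower bound for each of these rates, separately for every graph covered. A further construction shows that the intermediate observations are needed to attain them.

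## 2 Related Work

To our knowledge, no earlier work gives the minimax exponent for general Matérn function networks, with or without noise.

**Regret bounds for networks.** Li and Scarlett (2024) is the closest work. They study noise-free layered networks with Lipschitz nodes of bounded reproducing kernel Hilbert space (RKHS) norm. Their cumulative-regret upper bound depends on the widest layer. Their lower bound has order $T^{1-\nu/D}$, where $D>\nu\ge1$ is the action dimension. Our results show that this lower bound has the correct order for all hidden widths.

Kusakawa et al. (2022) analyze cascades with controls at each stage. Sussex et al. (2023) allow general graphs and propagating noise that need not be Gaussian. Their bound raises the confidence multiplier to the depth of the graph, so it is superlinear for sufficiently deep Matérn networks.

**Rates for a single function.** Bull (2011) and Scarlett et al. (2017) prove noise-free and noisy lower bounds by hiding a bump, as we do. Iwazaki (2025) gives nearly optimal noise-free cumulative regret. Local polynomial models appear in the Hölder bandit algorithm of Liu et al. (2021). Our determinant estimate follows the analysis of greedy approximation by DeVore et al. (2013).

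**Composition and optimism.** Ketabati Augustinsson and Bridges (2026) measure the complexity of an input-warped kernel on the image of the warp, and control compositions by passing between Matérn and Sobolev norms. We use both devices. Optimistic elimination with a linear-algebraic count of mistakes is due to Russo and Van Roy (2013) and Jiang et al. (2017). Kakade et al. (2020) and Ren et al. (2022) exploit Gaussian transition noise in control. We also use the low entropy of Gaussian mixtures (Ghosal and van der Vaart, 2001) and the tests of Yatracos (1985).

## 3 NOUR Method & Regret

Fix a directed acyclic graph. Its $D$ sources are *action vertices*, which carry the coordinates of $x\in\mathcal X=[0,1]^D$. The other vertices are *nodes*, and the only sink is the output node $o$. Node $v$ has $d_v=p_v+b_v$ parents. It applies an unknown function $f_v:\mathbb R^{d_v}\to\mathbb R$ to the vector $z_v$ of their values.

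Let $\mathcal H_v$ be the RKHS of a unit-variance Matérn kernel with smoothness $\nu_v>0$. It equals the Sobolev space $H^{\nu_v+d_v/2}(\mathbb R^{d_v})$, with an equivalent norm (Kanagawa et al., 2018).

**Assumption 1 (Node regularity).** Each $f_v$ is $L$-Lipschitz and satisfies $\|f_v\|_{\mathcal H_v}\le B$.

Write $\mathcal F$ for this class of networks. Note that $|f_v|\le B$. In each round the learner chooses $x_t$ and receives one of three kinds of feedback. The $\xi_v$ below are fresh independent standard normal variables, and $\sigma>0$.

- **(E) Exact.** The values are $y_v=f_v(z_v)$, and all are observed.
- **(M) Measurement noise.** The values are $y_v=f_v(z_v)$, and the learner observes all $y_v+\sigma\xi_v$.
- **(P) Process noise.** The values are $y_v=f_v(z_v)+\sigma\xi_v$, and all are observed.

Let $V_f(x)=\mathbb E[y_o]$ under action $x$. The regret is

$$
R_T=\sum_{t=1}^T\Big(\max_xV_f(x)-V_f(x_t)\Big),
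$$

and $R_T^\star$ is the infimum over algorithms of $\sup_{f\in\mathcal F}\mathbb ER_T$. Simple regret is the suboptimality of one action recommended after $T$ rounds.

The graph, kernels, $B$, $L$, $\sigma$ and $T$ are known. Constants, including those in $\lesssim$ and $\gtrsim$, may depend on all of these except $T$. The notation $\tilde O$ also hides powers of $\log T$.

The next assumption is used only in model (P).

**Assumption 2 (Tree of stages).** The nodes are partitioned into stages, and $\{o\}$ is a stage. Nodes in one stage have the same parents and the same kernel. Every stage other than $\{o\}$ has one successor stage, and the children of each of its nodes are exactly the nodes of that successor.

This includes vector-valued cascades and fully connected layered networks. An action may enter several stages.

#### Cut dimension and algorithm

**Definition 3 (Cut dimension).** The number $c_v$ is the smallest size of a vertex set meeting every directed path from an action vertex to a parent of $v$. Paths of length zero are included.

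By Menger's theorem, $c_v$ is also the largest number of vertex-disjoint paths of this kind.

NOUR uses a finite set $\mathcal U$ of statistics of one round's observation. In (E) and (M), these are the observed node values. In (P), they are $y_o$ and the tests of Lemma 8 below, applied to the output of each stage. Let $\mu_g(x)\in\mathbb R^{\mathcal U}$ be their means under network $g$ and action $x$. Put

$$
\Delta(g,x)=\|\mu_g(x)-\mu_f(x)\|_\infty .
$$

One coordinate of $\mu_g$ is $V_g$, so $|V_g(x)-V_f(x)|\le\Delta(g,x)$.

Set $\Lambda=0$ in (E). Otherwise set $\Lambda^2=2(\sigma^2+B^2+1)\log(2|\mathcal U|T^3)$. The margin $K$ is polylogarithmic in $T$ and is specified in Appendix A.4. Its value is irrelevant in (E).

> **Algorithm 1: NOUR**
>
> 1. Initialize $\mathcal G=\mathcal F$.
> 2. For episodes $k=1,2,\dots$, until $T$ rounds have elapsed:
> 3. &emsp;Choose $(g_k,x_k)$ maximizing $V_g(x)$ over $\mathcal G\times\mathcal X$.
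> 4. &emsp;Repeat $x_k$. Let $\hat\mu_n$ be the average of the statistics over the first $n$ rounds of this episode.
> 5. &emsp;Stop at the first $n$ with $\|\mu_{g_k}(x_k)-\hat\mu_n\|_\infty>K\Lambda/\sqrt n$.
> 6. &emsp;Keep in $\mathcal G$ only those $g$ with $\|\mu_g(x_k)-\hat\mu_n\|_\infty\le\Lambda/\sqrt n$.

The maximum exists because $\mathcal F$ is compact under locally uniform convergence and $\mu_g(x)$ is continuous in $(g,x)$. If $\mathcal G$ becomes empty, the algorithm acts arbitrarily.

### 3.1 Reachable sets and local approximation

All proofs are in the appendices. We begin with a standard approximation bound.

**Lemma 4 (Local polynomials).** Let $s=\nu+d/2$ with $\nu>0$, and let $I\subset\mathbb R^d$ be a cube of side $h\le1$. Let $\Pi_I$ be the $L^2(I)$ projection onto polynomials of degree less than $s$. Then

$$
\|F-\Pi_IF\|_{L^\infty(I)}\lesssim\min\{h^\nu\|F\|_{H^s(\mathbb R^d)},\;h\operatorname{Lip}(F)\}.
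$$

After $I$ is rescaled to the unit cube, the coefficient vector of $\Pi_IF$ has norm $\lesssim\|F\|_\infty$.

The rest of this subsection concerns (E) and (M). Write $z_v^g(x)$ and $y_v^g(x)$ for the input and output of node $v$ under $g$. The inputs that can actually occur form the set $Z_v=z_v^f(\mathcal X)$.

**Lemma 5 (Size of the reachable set).** For $h\le1$, the set $Z_v$ meets $\lesssim h^{-c_v}$ cubes of the grid with side $h$.

The learner does not know $Z_v$. It enters only the analysis, through the residuals

$$
e_v^g(x)=(g_v-f_v)(z_v^f(x)).
$$

**Lemma 6 (Error transfer).** For all $g\in\mathcal F$ and $x\in\mathcal X$,

$$
\Delta(g,x)\lesssim\max_v|e_v^g(x)|\lesssim\Delta(g,x).
$$

**Lemma 7 (Number of exact refutations).** Fix $v$. Suppose that $(g_k,x_k)_{k\le n}$ satisfy $|e_v^{g_k}(x_k)|\ge\varepsilon$ and $e_v^{g_k}(x_j)=0$ for all $j<k$. Then $n\lesssim\varepsilon^{-c_v/\max\{\nu_v,1\}}$.

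### 3.2 Process noise and the dimension obstacle

Under (P), the inputs that a node receives from other nodes have full support, so Lemma 5 does not apply. We instead study the *distributions* of these inputs, which lie close to a linear space of polylogarithmic dimension.

Let $\pi$ be the $N(0,\sigma^2I_b)$ density, and let $(P_\alpha)$ be the Hermite polynomials orthonormal under $\pi$. Let $\mathcal M_b$ be the set of mixtures of the densities $\pi(\cdot-m)$ with $m\in[-B,B]^b$. The output of any stage has a density of this form, as do its noisy inputs jointly.

**Lemma 8 (Gaussian mixtures).** There is $J\lesssim\log T$ such that every $\rho\in\mathcal M_b$ has a coefficient vector $t(\rho)$ with

$$
\|t(\rho)\|_2\lesssim1,\qquad
\Big\|\rho-\pi\sum_{|\alpha|\le J}t_\alpha(\rho)P_\alpha\Big\|_1\le T^{-3}.
$$

There is also a set of $\exp(\tilde O(1))$ tests $u:\mathbb R^b\to[-1,1]$ such that all $\rho,\rho'\in\mathcal M_b$ satisfy

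$$
\|\rho-\rho'\|_1\le\max_u\Big|\int u\,(\rho-\rho')\Big|+12T^{-3}.
$$

Fix a stage $i$ with noisy inputs $y\in\mathbb R^b$, action inputs $a\in\mathbb R^p$ and smoothness $\nu$. Write $f_i(y,a)$ and $g_i(y,a)$ for its vector-valued map under $f$ and $g$. Call $U$ *admissible* if $U(m)=\mathbb Eu(m+\sigma\xi)$ for some $|u|\le1$. At the output stage, $U(m)=m$ is also admissible.

**Lemma 9 (Composition and averaging).** Let $U$ be admissible and $\Psi=U\circ g_i-U\circ f_i$. Then $\|\Psi\|_\infty\lesssim1$. Moreover, the function

$$
F_\alpha(a)=\int\Psi(y,a)P_\alpha(y)\pi(y)\,dy
$$

has supremum norm, Lipschitz constant and $H^{(\nu+b/2)+p/2}(\mathbb R^p)$ norm $\lesssim1$, uniformly in $\alpha$, $U$, $f$ and $g$.

Thus the averaged error has Matérn smoothness $\nu+b/2$ as a function of the actions. When $b=0$ there is no integration, and when $p=0$ each $F_\alpha$ is a constant.

### 3.3 NOUR cumulative regret

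The two noisy models share the following property.

**Definition 10 (Local linearity).** A model is *locally linear of order $\gamma$* if there are a constant $C_1\ge1$ and a number $1\le Q=\tilde O(1)$ such that the following holds for every $f$ and all large $T$. Each $g\in\mathcal F$ has a family $\mathcal R(g)$ of real functions on $\mathcal X$, called residuals, each labelled by a node or stage. They satisfy:

**(a)** For every $x$,

$$
\Delta(g,x)/C_1\le\sup_{e\in\mathcal R(g)}|e(x)|\le C_1\big(\Delta(g,x)+T^{-2}\big).
$$

**(b)** For each label and each $\eta\in[T^{-2},1]$, there is a partition of $\mathcal X$ into at most $Q\eta^{-\gamma}$ parts. Each part has a feature map $\varphi$ of dimension at most $Q$ with $\|\varphi\|_2\le1$. On that part, every residual with this label is uniformly within $\eta$ of $\langle\theta,\varphi\rangle$ for some $\|\theta\|_2\le Q$.

The partitions and features may depend on $f$, but not on $g$.

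**Lemma 11 (Both noisy models are locally linear).** Model (M) is locally linear of order $\kappa$. Under Assumption 2, model (P) is locally linear of order $\kappa_{\rm P}$.

**Lemma 12 (Regret under local linearity).** If (M) or (P) is locally linear of order $\gamma$, then NOUR has $\mathbb ER_T=\tilde O(T^{(\gamma+1)/(\gamma+2)})$.

**Theorem 13 (NOUR regret).** Under Assumption 1, the following bounds hold uniformly over $\mathcal F$.

1. In (E), $R_T\lesssim\sum_{t=1}^Tt^{-1/\kappa}$. The best observed action has simple regret $\lesssim T^{-1/\kappa}$.
2. In (M), $\mathbb ER_T=\tilde O(T^{(\kappa+1)/(\kappa+2)})$.
3. In (P), under Assumption 2, $\mathbb ER_T=\tilde O(T^{(\kappa_{\rm P}+1)/(\kappa_{\rm P}+2)})$.

The sum in part 1 is $O(T^{1-1/\kappa})$ for $\kappa>1$, $O(\log T)$ for $\kappa=1$, and $O(1)$ for $\kappa<1$.

**What the guarantee requires.** These are statistical results for a fixed graph. Line 3 of the algorithm is a global optimization problem, and we give no efficient implementation. Constants may grow exponentially with depth. In (P), the power of $\log T$ depends on the stage widths, and $\sigma$ is held fixed.

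## 4 Lower Bounds and Discussion

### 4.1 Matching rates

**Theorem 14 (Minimax lower bounds).** Fix any graph, any smoothness parameters and any $B,L>0$.

1. In (E), $R_T^\star\gtrsim\max\{1,T^{1-1/\kappa}\}$, and the minimax simple regret is $\gtrsim T^{-1/\kappa}$.
2. In (M), $R_T^\star\gtrsim T^{(\kappa+1)/(\kappa+2)}$.
3. In (P), under Assumption 2, $R_T^\star\gtrsim T^{(\kappa_{\rm P}+1)/(\kappa_{\rm P}+2)}$.

The exact-feedback bounds therefore match up to constants, except for a factor $\log T$ in cumulative regret at $\kappa=1$. The noisy bounds match up to logarithmic factors.

Table 1 evaluates (1) in three cases. The first row is the setting of Li and Scarlett (2024). In the last row, the cut dimension stays at two while both the action dimension and the largest in-degree grow.

| Network | $\max_v d_v/\nu$ | $\kappa$ | $\kappa_{\rm P}$ |
|---|---|---|---|
| Layered, with $D$ actions entering the first layer and largest width $W\ge D$ | $W/\nu$ | $D/\nu$ | $D/\nu$ |
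| Cascade of $m\ge2$ stages, one action per stage, hidden width $W$ | $(W+1)/\nu$ | $\min\{m,W+1\}/\nu$ | $1/\nu$ |
| Cascade of $m\ge2$ stages with one action each and widths $1,\dots,1,W\ge2$, followed by an output node | $W/\nu$ | $2/\nu$ | $1/\nu$ |

*Table 1: Exponents for common smoothness $\nu\ge1$. Smaller values give lower regret.*

### 4.2 The value of intermediate observations

Consider the scalar cascade $y_1=f_1(x_1)$ and $y_i=f_i(y_{i-1},x_i)$ for $2\le i\le D$, with common smoothness $\nu\ge1$. It has $\kappa=2/\nu$ for every $D\ge2$.

**Proposition 15 (Hidden intermediate outputs).** Suppose that only the output of this cascade is observed. Then parts 1 and 2 of Theorem 14 hold with $(D+1)/(2\nu)$ in place of $\kappa$.

Without intermediate observations, the regret exponent thus tends to one as the cascade grows. With them, it is independent of the length.

## 5 Conclusion

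For Matérn function networks with exact or noisily measured outputs, the minimax regret exponent is computed by one minimum cut per node. For trees with propagating Gaussian noise, it is computed from the direct action inputs and the increased smoothness $\nu_v+b_v/2$. NOUR attains these exponents without knowing which intermediate values are reachable.

We leave open the exponent for process noise on general graphs, the logarithmic gaps, and computationally efficient algorithms with the same rates.

## References

- Astudillo, R., and Frazier, P. (2021). Bayesian optimization of function networks. *NeurIPS*.
- Bull, A. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*.
- Dupont, T., and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*.
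- Ghosal, S., and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*.
- Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. arXiv preprint.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
- Ketabati Augustinsson, E., and Bridges, R. A. (2026). No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993.
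- Kusakawa, S., et al. (2022). Bayesian optimization for cascade-type multistage processes. *Neural Computation*.
- Li, Z., and Scarlett, J. (2024). Regret bounds for noise-free cascaded kernelized bandits. *TMLR*.
- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Ren, T., Zhang, T., Szepesvári, C., and Dai, B. (2022). A free lunch from the noise: Provable and practical exploration for representation learning. *UAI*.
- Russo, D., and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Sussex, S., Makarova, A., and Krause, A. (2023). Model-based causal Bayesian optimization. *ICLR*.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.

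## A Regret Upper Bounds for NOUR

### A.1 Reachable Sets and Exact Feedback

**Proof of Lemma 4.** On the unit cube, the Bramble–Hilbert lemma gives $\inf_P\|F-P\|_{H^s}\lesssim|F|_{H^s}$. Here $P$ ranges over polynomials of degree less than $s$, and the right side is the top-order seminorm. This also holds for fractional $s$ (Dupont and Scott, 1980).

Since $s>d/2$, the $H^s$ norm controls the supremum norm. Rescaling $I$ to the unit cube multiplies the seminorm by $h^{s-d/2}=h^\nu$. Hence some polynomial has error $\lesssim h^\nu\|F\|_{H^s(\mathbb R^d)}$ on $I$. A constant has error $\lesssim h\operatorname{Lip}(F)$.

The projection $\Pi_I$ reproduces polynomials, and its operator norm on $L^\infty(I)$ is independent of $I$. It therefore inherits both bounds. The coefficient bound follows from equivalence of norms in finite dimension. ∎

**Proof of Lemma 5.** Take a cut $S$ of size $c_v$. Call a vertex *shielded* if every path to it from an action vertex meets $S$. The parents of $v$ are shielded. A shielded vertex outside $S$ is a node whose parents are all shielded. Induction in topological order, using the Lipschitz condition, gives

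$$
\|z_v^f(x)-z_v^f(x')\|\lesssim\max_{u\in S}|y_u^f(x)-y_u^f(x')|,
$$

where $y_u^f(x)=x_u$ for action vertices.

The values on $S$ lie in a bounded $c_v$-dimensional box. Divide it into $\lesssim h^{-c_v}$ cubes of side $h$. The actions whose cut values fall in one cube produce inputs to $v$ of diameter $\lesssim h$. These inputs meet a bounded number of grid cubes. ∎

**Proof of Lemma 6.** We have $y_v^g-y_v^f=e_v^g+g_v(z_v^g)-g_v(z_v^f)$. Thus

$$
\big|(y_v^g-y_v^f)-e_v^g\big|\le L\|z_v^g-z_v^f\|.
$$

The right side is $\lesssim\Delta(g,x)$, which proves the second inequality. The first follows by induction in topological order, since the action coordinates agree. ∎

**Proof of Lemma 7.** Write $\nu=\nu_v$, $c=c_v$, $z_k=z_v^f(x_k)$ and $F_k=g_{k,v}-f_v$. We may assume $\varepsilon\le2B$. If $\nu\le1$, we use that the points $z_k$ are $\varepsilon/(2L)$-separated. Lemma 5 then gives $n\lesssim\varepsilon^{-c}$.

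Suppose $\nu>1$. Let $E:\mathcal H_v\to\mathbb R^n$ evaluate a function at $z_1,\dots,z_n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the kernel matrix $EE^*$. Their sum is $n$.

Let $E_h$ evaluate the piecewise polynomial approximation of Lemma 4 instead. By Lemma 5, it has rank $\lesssim h^{-c}$. Each row of $E-E_h$ is a functional of norm $\lesssim h^\nu$, so $\|E-E_h\|_{\rm HS}^2\lesssim nh^{2\nu}$. The Eckart–Young theorem gives

$$
\sum_{i>m}\lambda_i\lesssim n\,m^{-2\nu/c}\qquad(m\ge1).
$$

For $m$ below a constant, this bound follows from the trace. Taking $m=\lfloor i/2\rfloor$ for $i\ge2$, and using $\lambda_1\le n$, we get $\lambda_i\lesssim n\,i^{-1-2\nu/c}$. Since $n!\ge(n/e)^n$,

$$
\det(EE^*)^{1/(2n)}\lesssim n^{-\nu/c}. \tag{2}
$$

Let $s_k$ be the distance in $\mathcal H_v$ from the kernel section at $z_k$ to the span of the earlier sections. The function $F_k$ is orthogonal to that span and has norm at most $2B$. Hence $\varepsilon\le|F_k(z_k)|\le2Bs_k$. By Gram–Schmidt, $\det(EE^*)=\prod_ks_k^2$. So (2) gives $\varepsilon\lesssim n^{-\nu/c}$. ∎

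### A.2 Gaussian Smoothing

**Proof of Lemma 8.** The Hermite generating function gives

$$
\frac{\pi(y-m)}{\pi(y)}=\sum_\alpha t_\alpha(m)P_\alpha(y),\qquad
t_\alpha(m)=\frac{(m/\sigma)^\alpha}{\sqrt{\alpha!}}. \tag{3}
$$

Put $r=bB^2/\sigma^2$. For $m\in[-B,B]^b$, the multinomial theorem gives $\sum_{|\alpha|=j}t_\alpha(m)^2\le r^j/j!$. The full sum of squares is therefore at most $e^r$, and its tail beyond degree $J$ is at most $2^{-J}e^{2r}$.

Define $t(\rho)$ by averaging over the mixing distribution. Both bounds persist by Jensen's inequality. Since the $L^1(\pi)$ norm is at most the $L^2(\pi)$ norm, some $J\lesssim\log T$ proves the first claim.

The truncated coefficient vectors lie in a bounded ball of dimension $q\le(J+1)^b$. Choose a maximal $T^{-3}$-separated subset of these vectors, and one mixture for each member. This gives at most $(CT^3)^q$ representatives. Every mixture is within $3T^{-3}$ of a representative in $L^1$.

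Take the tests $\operatorname{sign}(\bar\rho-\bar\rho')$ over all pairs of representatives. If $\bar\rho,\bar\rho'$ represent $\rho,\rho'$, their test $u$ satisfies

$$
\|\rho-\rho'\|_1\le\int u\,(\bar\rho-\bar\rho')+6T^{-3}\le\int u\,(\rho-\rho')+12T^{-3}.\qquad∎
$$

**Proof of Lemma 9.** Admissible functions are uniformly Lipschitz, since Gaussian smoothing of $|u|\le1$ gives $\|\nabla U\|\le1/\sigma$. Hence $\Psi$ is uniformly bounded and Lipschitz. So is $F_\alpha$, because $\|P_\alpha\pi\|_1\le1$.

Let $s=\nu+(b+p)/2$. As $s>(b+p)/2$, the space $H^s(\mathbb R^{b+p})$ is an algebra: $\|FG\|_{H^s}\le C\|F\|_{H^s}\|G\|_{H^s}$. Apply (3) in the output dimension of the stage. It gives $U(m)=\sum_\beta u_\beta t_\beta(m)$, where $u_\beta=\int uP_\beta\pi$ and $|u_\beta|\le1$. Therefore

$$
\|U\circ g_i-U(0)\|_{H^s}\le\sum_{\beta\ne0}\frac{(C'B/\sigma)^{|\beta|}}{\sqrt{\beta!}}\lesssim1 .
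$$

The same bound holds for $f_i$, and it is immediate when $U(m)=m$. Thus $\|\Psi\|_{H^s}\lesssim1$.

Finally, take the Fourier transform in $a$ and apply Cauchy–Schwarz in $y$. This gives

$$
\|F_\alpha\|_{H^s(\mathbb R^p)}\le\|P_\alpha\pi\|_2\,\|\Psi\|_{H^s(\mathbb R^{b+p})}\le\|\pi\|_\infty^{1/2}\|\Psi\|_{H^s}\lesssim1.\qquad∎
$$

### A.3 Local Linearity

**Proof of Lemma 11 for (M).** Take $\mathcal R(g)=\{e_v^g\}_v$, with $e_v^g$ labelled by $v$. Lemma 6 gives (a).

For (b), partition $\mathcal X$ according to the grid cube containing $z_v^f(x)$. Take the side $h$ to be a small constant times $\eta^{1/\max\{\nu_v,1\}}$. By Lemma 5 there are $\lesssim\eta^{-\kappa}$ parts. On each cube, Lemma 4 approximates $g_v-f_v$ within $\eta$ by a polynomial with bounded coefficients. The features are the rescaled monomials of $z_v^f(x)$, divided by a constant. ∎

**Proof of Lemma 11 for (P).** Fix $x$. Let $\rho_i^g$ be the output density of stage $i$ under $g$, and let $\rho_{i,\rm in}^g$ be the joint density of its noisy inputs. Let $a$ be the subvector of $x$ entering the stage. The residuals labelled by $i$ are

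$$
e_{i,U}(x)=\int\big[U(g_i(y,a))-U(f_i(y,a))\big]\rho_{i,\rm in}^f(y)\,dy,\qquad U\text{ admissible}.
$$

*Property (a).* Put $\delta_i=\|\rho_i^g-\rho_i^f\|_1$ and $\delta_{i,\rm in}=\|\rho_{i,\rm in}^g-\rho_{i,\rm in}^f\|_1$. Under Assumption 2, distinct predecessors of a stage depend on disjoint sets of noise variables. Their outputs are independent given $x$, so

$$
\delta_{i,\rm in}\le\sum_{j\text{ predecessor of }i}\delta_j. \tag{4}
$$

Let $r_i$ be the supremum of $|e_{i,U}(x)|$ over those $U$ that come from tests $|u|\le1$. This is the $L^1$ distance between the output laws obtained by feeding $\rho_{i,\rm in}^f$ through $g_i$ and through $f_i$. Markov kernels contract $L^1$ distance, and $|g_o|\le B$. Hence

$$
|\delta_i-r_i|\le\delta_{i,\rm in},\qquad
|V_g(x)-V_f(x)-e_{o,\rm id}(x)|\le B\,\delta_{o,\rm in}. \tag{5}
$$

Induction over stages using (4) and (5) bounds every $\delta_i$, and also $|V_g-V_f|$, by a constant times $\sup_e|e(x)|$. Together these quantities dominate $\Delta(g,x)$. Conversely, Lemma 8 gives $\delta_i\le\Delta(g,x)+12T^{-3}$. Substituting into (4) and (5) gives $\sup_e|e(x)|\lesssim\Delta(g,x)+T^{-3}$.

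*Property (b).* Let $t(x)\in\mathbb R^q$ be the coefficient vector of $\rho_{i,\rm in}^f$, where $q=\tilde O(1)$. By Lemmas 8 and 9,

$$
\Big|e_{i,U}(x)-\sum_{|\alpha|\le J}t_\alpha(x)F_\alpha(a)\Big|\lesssim T^{-3}.
$$

Partition $\mathcal X$ by the grid cube $I$ of side $h$ that contains $a$. By Lemmas 4 and 9, replacing every $F_\alpha$ by $\Pi_IF_\alpha$ adds an error $\lesssim\sqrt q\,h^{\max\{\nu+b/2,1\}}$. For large $T$, the total error can thus be made at most $\eta$ using $\lesssim(\sqrt q/\eta)^{\kappa_{\rm P}}$ parts.

The resulting expression is linear in the tensor product of $t(x)$ with the rescaled monomials of $a$. This feature vector does not depend on $g$ or $U$. It has dimension $\lesssim q$ and bounded norm, and the coefficient vector has norm $\lesssim\sqrt q$. Rescaling by a constant gives (b). ∎

### A.4 Regret Proof

We use the following form of the elliptical potential argument.

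**Lemma 16 (Linear refutations).** Let $\theta_k,\varphi_k\in\mathbb R^q$ satisfy $\|\theta_k\|\le Q$ and $\|\varphi_k\|\le1$. Suppose that

$$
|\langle\theta_k,\varphi_k\rangle|\ge\tau,\qquad|\langle\theta_k,\varphi_j\rangle|\le\tau/N\quad(j<k),
$$

where $N$ is a positive integer with $N^2>3q\log(1+N^2Q^2/\tau^2)$. Then the sequence has fewer than $N^2$ terms.

**Proof.** Otherwise, take its first $n=N^2$ terms and put $A_k=(\tau/Q)^2I+\sum_{j<k}\varphi_j\varphi_j^\top$. Then $\theta_k^\top A_k\theta_k\le2\tau^2$. Cauchy–Schwarz gives $\varphi_k^\top A_k^{-1}\varphi_k\ge1/2$. Consequently

$$
(3/2)^n\le\frac{\det A_{n+1}}{\det A_1}\le(1+nQ^2/\tau^2)^q.
$$

Since $\log(3/2)>1/3$, this contradicts the choice of $N$. ∎

**Proof of Lemma 12.** Set $N=\lceil Q\log T\rceil$ and $K=1+64C_1^2N$. We may assume that $T$ exceeds a constant.

*Confidence.* Every centered statistic is sub-Gaussian with variance proxy $\sigma^2+B^2+1$. Take a union bound over statistics, at most $T$ episodes, and at most $T$ sample sizes. With probability at least $1-1/T$,

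$$
\|\hat\mu_n-\mu_f(x_k)\|_\infty\le\Lambda/\sqrt n
$$

throughout the run. The complementary event contributes at most $2B$ to expected regret. We work on the confidence event, on which $f$ is never removed from $\mathcal G$.

*Cost of an episode.* Let $\Delta_k=\Delta(g_k,x_k)$, and let $n_k$ be the length of episode $k$. By optimism, each of its rounds has regret at most $V_{g_k}(x_k)-V_f(x_k)\le\Delta_k$.

If $n_k\ge2$, the episode did not stop after $n_k-1$ rounds, so $\Delta_k\le(K+1)\Lambda/\sqrt{n_k-1}$. For $\Delta_k>0$, its regret is therefore at most

$$
n_k\Delta_k\le\Delta_k+(K+1)^2\Lambda^2/\Delta_k. \tag{6}
$$

If episode $j$ is completed, then $\Delta_j>(K-1)\Lambda/\sqrt{n_j}$. By line 6 of the algorithm, every later $g_k$ satisfies

$$
\Delta(g_k,x_j)\le2\Lambda/\sqrt{n_j}\le2\Delta_j/(K-1). \tag{7}
$$

*Number of episodes.* Note that $\Delta_k\le2\max\{B,1\}$. Fix $\varepsilon$ between $1/T$ and this bound, and consider the completed episodes with $\Delta_k\in(\varepsilon,2\varepsilon]$. Put $\tau=\varepsilon/(4C_1)$ and $\eta=\tau/(4N)$. For large $T$ we have $C_1T^{-2}\le\eta\le1$.

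By (a), each of these episodes has a residual $e_k\in\mathcal R(g_k)$ with $|e_k(x_k)|\ge2\tau$. For an earlier episode $j$ in the same collection, (7) gives $\Delta(g_k,x_j)\le\eta/C_1$. Property (a) then gives $|e_k(x_j)|\le2\eta$.

Group the episodes by the label of $e_k$ and the part containing $x_k$. Within one group, (b) supplies vectors $\theta_k$ with

$$
|\langle\theta_k,\varphi(x_k)\rangle|\ge\tau,\qquad
|\langle\theta_k,\varphi(x_j)\rangle|\le3\eta\le\tau/N\quad(j<k).
$$

Since $\log(1+N^2Q^2/\tau^2)\lesssim\log T$, Lemma 16 applies for large $T$. Each group has fewer than $N^2$ members, and there are $\lesssim Q\eta^{-\gamma}$ groups. At most one episode is incomplete. Thus $\tilde O(\varepsilon^{-\gamma})$ episodes have $\Delta_k\in(\varepsilon,2\varepsilon]$.

*Summation.* By (6), these episodes cost $\tilde O(\varepsilon^{-\gamma-1})$ in total. Episodes with $\Delta_k\le\varepsilon_0$ cost at most $\varepsilon_0T$. Summing over $\varepsilon=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots$ gives

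$$
R_T\le\varepsilon_0T+\tilde O(\varepsilon_0^{-\gamma-1}).
$$

Take $\varepsilon_0=T^{-1/(\gamma+2)}$. ∎

**Proof of Theorem 13.** Parts 2 and 3 follow from Lemmas 11 and 12.

In (E), the network $f$ always remains in $\mathcal G$. If $\Delta(g_k,x_k)=0$, then $x_k$ is optimal and is repeated for all remaining rounds. Every other episode lasts one round.

An episode with regret at least $\varepsilon$ has $\Delta(g_k,x_k)\ge\varepsilon$, while $\Delta(g_k,x_j)=0$ for $j<k$. By Lemma 6, some node $v$ has $|e_v^{g_k}(x_k)|\gtrsim\varepsilon$ and $e_v^{g_k}(x_j)=0$ for $j<k$. Group these episodes by $v$ and apply Lemma 7. It follows that $\lesssim\varepsilon^{-\kappa}$ rounds have regret at least $\varepsilon$.

Hence the $t$-th largest instantaneous regret is $\lesssim t^{-1/\kappa}$. Summing over $t$ gives the cumulative bound. Taking $t=T$ gives the simple-regret bound. ∎

## B Lower-Bound Constructions

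### B.1 Shared Testing Argument

**Lemma 17 (Disjoint alternatives).** Fix $\gamma>0$. Suppose that for every sufficiently small $\varepsilon>0$ there are networks $f^0,\dots,f^M\in\mathcal F$ and disjoint sets $X_1,\dots,X_M\subset\mathcal X$, with $M\gtrsim\varepsilon^{-\gamma}$, such that for every $j\ge1$:

- $\max V_{f^j}\gtrsim\varepsilon$, and $V_{f^j}=0$ outside $X_j$;
- outside $X_j$, the observation laws of $f^j$ and $f^0$ agree.

Then the minimax simple regret is $\gtrsim T^{-1/\gamma}$, and $R_T^\star\gtrsim\max\{1,T^{1-1/\gamma}\}$.

Suppose also that one observation at any $x\in X_j$ has $\mathrm{KL}(f^0\|f^j)\lesssim\varepsilon^2$. Then $R_T^\star\gtrsim T^{(\gamma+1)/(\gamma+2)}$.

**Proof.** First take $\varepsilon$ to be a small constant times $T^{-1/\gamma}$, so that $M\ge2(T+1)$. Under $f^0$, some $X_j$ is missed by all $T$ actions and by the recommendation with probability at least $1/2$. This event has the same probability under $f^j$. Thus the expected simple regret is $\gtrsim\varepsilon$, and the expected cumulative regret is $\gtrsim\varepsilon T$. The constant lower bound follows from $R_T^\star\ge R_1^\star$.

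For the last claim, let $n_j$ count the actions in $X_j$, and choose $j$ with $\mathbb E_0n_j\le T/M$. The chain rule for relative entropy and Pinsker's inequality give

$$
\mathbb E_jn_j\le T/M+CT\sqrt{\varepsilon^2T/M}.
$$

The right side is at most $T/2$ when $\varepsilon$ is a small constant times $T^{-1/(\gamma+2)}$. The regret under $f^j$ is then $\gtrsim\varepsilon T$. ∎

In each dimension $d$, fix a smooth bump $0\le\psi\le1$ supported in the open unit ball, with $\psi(0)=1$. Fix also a smooth compactly supported $\chi$ equal to one on $[0,1]^d$. Fourier scaling gives

$$
\|\psi(\cdot/h)\|_{H^s(\mathbb R^d)}\lesssim h^{d/2-s}\qquad(h\le1). \tag{8}
$$

Below, $\lambda\in(0,1/2]$ is a sufficiently small constant.

### B.2 Exact Feedback and Measurement Noise

**Proof of Theorem 14, parts 1 and 2.** Choose $v$ attaining $\kappa$. Take $c_v$ vertex-disjoint paths from action vertices to parents of $v$, and one path from $v$ to $o$. By acyclicity, the last path is disjoint from the others.

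At each node $u\ne v$ on these paths, set $f_u(z)=\lambda z_{\rm prev}\chi(z)$. Here $z_{\rm prev}$ is the input from the preceding vertex on the path. Set all remaining functions, including $f_v$, to zero. This defines $f^0\in\mathcal F$.

The endpoints of the $c_v$ paths carry fixed positive multiples of distinct action coordinates. For small $h$, there are therefore $M\gtrsim h^{-c_v}$ actions $x^j$ whose inputs $z^j=z_v(x^j)$ are $2h$-separated. Put $\varepsilon=h^{\max\{\nu_v,1\}}$, so that $M\gtrsim\varepsilon^{-\kappa}$. Obtain $f^j$ by replacing $f_v$ with

$$
f_v^j(z)=\lambda\varepsilon\,\psi\big((z-z^j)/h\big).
$$

Its RKHS norm is at most $B$ by (8), and it is $L$-Lipschitz because $\varepsilon\le h$. All vertex values lie in $[0,1]$, so every cutoff equals one at the inputs that occur.

The map $z_v(x)$ does not depend on $j$. Hence the sets $X_j=\{x:\|z_v(x)-z^j\|<h\}$ are disjoint. Outside $X_j$, all values agree with those of $f^0$, and the reward is zero. At $x^j$, the reward is a fixed positive multiple of $\varepsilon$. No value changes by more than $\varepsilon$, so the divergence in (M) is $\lesssim\varepsilon^2$. Apply Lemma 17. ∎

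### B.3 Process Noise

**Proof of Theorem 14, part 3.** Choose $v$ attaining $\kappa_{\rm P}$. Some node has an action parent, so $p_v\ge1$. Fix a path $v=u_0,u_1,\dots,u_r=o$. For $l\ge1$, set

$$
f_{u_l}(y,a)=\lambda\,y_{\rm prev}\,e^{-\|y\|^2}\chi(a),
$$

where $y$ collects the noisy inputs and $y_{\rm prev}$ comes from $u_{l-1}$. Set all other functions to zero. This defines $f^0$.

Choose $M\gtrsim h^{-p_v}$ points $a^j\in[0,1]^{p_v}$ that are $2h$-separated. Put $\varepsilon=h^{\max\{\nu_v+b_v/2,1\}}$, so that $M\gtrsim\varepsilon^{-\kappa_{\rm P}}$. Obtain $f^j$ by setting

$$
f_v^j(y,a)=\lambda\varepsilon\,e^{-\|y\|^2}\psi\big((a-a^j)/h\big).
$$

The $H^s$ norm of a tensor product is at most the product of the $H^s$ norms of its factors. By (8), this function has RKHS norm $\lesssim\lambda\varepsilon h^{-\nu_v-b_v/2}\le\lambda$. Its Lipschitz constant is also $\lesssim\lambda$. Thus $f^j\in\mathcal F$.

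We check that the bump affects the reward. Let $G_l(m)$ be the expected reward given that $f_{u_l}$ returns $m$, before its noise is added. Then $G_r(m)=m$. By Assumption 2, the other noisy inputs $y'$ of $u_l$ are independent pure noise and affect the reward only through $u_l$. Hence

$$
G_{l-1}(m)=\mathbb EF_l(m+\sigma\xi),\qquad
F_l(t)=\mathbb E\,G_l\big(\lambda te^{-t^2-\|y'\|^2}\big).
$$

Suppose that $G_l$ is continuous, odd and positive on $(0,\infty)$. Then $F_l$ is bounded, odd and positive on $(0,\infty)$. With $\pi$ the scalar noise density,

$$
G_{l-1}(m)=\int_0^\infty F_l(t)\big[\pi(t-m)-\pi(t+m)\big]\,dt .
$$

This function is smooth, odd and positive on $(0,\infty)$. Its derivative at zero is $2\sigma^{-2}\int_0^\infty tF_l(t)\pi(t)\,dt>0$. By induction, $G_0(0)=0$ and $G_0(m)\gtrsim m$ on $[0,1]$.

We have $V_{f^j}(x)=\mathbb EG_0(f_v^j(y,a))$, where $y$ is pure noise. This vanishes outside $X_j=\{x:\|a-a^j\|<h\}$ and is $\gtrsim\varepsilon$ when $a=a^j$. Only the conditional law of $y_v$ differs between $f^0$ and $f^j$. Their divergence is zero outside $X_j$ and at most $\varepsilon^2/(2\sigma^2)$ inside it. Apply Lemma 17. ∎

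### B.4 Hidden Intermediate Outputs

**Proof of Proposition 15.** For $\zeta\in[0,1]^D$, set

$$
f_1(x)=\lambda(x-\zeta_1)^2\chi(x),\qquad
f_i(y,x)=\lambda\big(y+\lambda^{i-1}(x-\zeta_i)^2\big)\chi(y,x)\quad(1<i<D).
$$

Induction gives $y_i=\lambda^i\sum_{j\le i}(x_j-\zeta_j)^2\in[0,1]$ for $i<D$. Put $\varepsilon=h^\nu$ and

$$
f_D(y,x)=\lambda\varepsilon\,\psi\big((y,\,x-\zeta_D)/h\big).
$$

For small $\lambda$, these functions satisfy Assumption 1 uniformly in $\zeta$ and $h\le1$. The reward equals $\lambda\varepsilon$ at $\zeta$ and never exceeds this value. It vanishes unless

$$
\lambda^{D-1}\sum_{j<D}(x_j-\zeta_j)^2<h\qquad\text{and}\qquad|x_D-\zeta_D|<h.
$$

These regions are disjoint for a grid of $\gtrsim h^{-(D+1)/2}=\varepsilon^{-(D+1)/(2\nu)}$ centers $\zeta$. Since only the reward is observed, Lemma 17 applies with the zero network as $f^0$ and $\gamma=(D+1)/(2\nu)$. ∎
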